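# Adversarial Bandits with Structured Memory: A Dichotomy between $\sqrt T$ and $T^{2/3}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which each loss depends on the last $m+1$ actions. Without further structure the minimax policy regret is $\widetilde\Theta(T^{2/3})$, while additive memory allows $\widetilde O(\sqrt T)$. We determine which linear assumptions on the losses allow the faster rate. If part of a loss may be reported late, every nontrivial linear class of losses has minimax regret $\widetilde\Theta(\sqrt T)$ or $\widetilde\Theta(T^{2/3})$, and linear programming decides which. The same holds under immediate reporting for every class closed under potential shaping. The upper bound uses an exploration routine whose expected gain pays for the second moment of its own estimate. We also show that when reporting is immediate and the class is not closed, a third rate, $\widetilde\Theta(T^{3/5})$, can occur.

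## 1 Introduction

The effect of a recommendation, a price or a treatment often depends on what preceded it. A standard model for this is the bandit problem against an adversary with bounded memory [1]. A learner picks actions $x_t\in[K]$, incurs the losses
$$f_t(x_{t-m},\dots,x_t),$$
and receives one number as feedback in each round. Its policy regret compares its total loss with that of the best constant action.

For unrestricted $f_t$ the problem is well understood. Mini-batching gives regret $O(T^{2/3})$ [1], and switching costs alone force this rate up to logarithmic factors [4, 6]. When the loss is a sum of separate contributions from the recent actions, the regret drops to $\widetilde O(\sqrt T)$ [5, 7]. Many natural models lie in between. An item may look better after a worse one and worse after a better one. Alternatively, a change may be costly only once a habit has formed. To our knowledge, the generic $T^{2/3}$ rate is the best known for adversarial versions of these models, and no criterion separates the easy ones from the hard ones.

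We give such a criterion for all linear models, meaning losses $f_t(w)=\langle\theta_t,\Phi(w)\rangle$ with adversarial parameters $\theta_t$. Here $\Phi$ is an arbitrary known feature map on windows of $m+1$ actions, with an intercept. For two actions, consider the windows that the adversary cannot penalize without penalizing one of the two. These windows form a graph. The problem is hard exactly when, for some pair, a loss in the model separates the two actions while being constant, up to telescoping terms, on each component of this graph.

The criterion is exact when part of a loss may be reported late. It is also exact under ordinary bandit feedback if the model contains the telescoping terms. It gives $O(\sqrt{mKT\log T})$ regret for arbitrary antisymmetric order effects. It also shows that, under late reporting, a charge for breaking a run of two equal actions is hard, whereas a charge for breaking a run of three is easy.

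The obstacle to $\sqrt T$ regret is that informative schedules may be expensive to enter and leave. In the last example, the adversary can charge for every departure from a constant schedule. The learner can then afford only about $\sqrt T$ such departures, so it works in epochs of length about $\sqrt T$. Standard importance weighting over such epochs gives regret $T^{3/4}$.

Our solution is to make the variance pay for itself. The learner explores by choosing at random between two short schedules, and it gradually favors the one that has been cheaper. If their cumulative difference is large, the estimate has a large second moment, but the learner also gains an amount proportional to that second moment. The two terms cancel in the analysis of a log-barrier algorithm.

**Related work.** Arora, Dekel and Tewari [1] introduced policy regret for bandits. Lower bounds for switching costs were proved in [4, 6], and Gan [10] recently found the exact logarithmic factor. We use the multiscale random walk of [6]. Dekel et al. [7] study losses obtained by applying a fixed function to recent adversarial values. They show that linear functions are easy and that the minimum and maximum are hard. Cesa-Bianchi et al. [5] allow adversarial additive decompositions with anonymous feedback. Our classes are linear in the parameter, but may contain arbitrary interactions between actions. In form, our result resembles the classification of partial monitoring games [2].

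Several ingredients have precedents. Cassel and Koren [3] telescope a potential and cancel the antisymmetric part of the cost of switching between identically distributed controllers. Our result on order effects rests on the same kind of cancellation. Closed walks serve as arms in deterministic Markov decision processes in [8]. Gan [10] offsets temporal correlations in a block estimate with loss-dependent detours, which saves logarithmic factors under switching costs. That is the closest precedent for our cancellation of the variance, and Appendix A also uses his random cyclic split. The log-barrier update is standard [9, 13].

## 2 Preliminaries

### 2.1 Setup: Bandits with Memory

Fix $K\ge2$ and $m\ge1$. A *state* is an element of $[K]^m$, and a *window* is an element $w=(w_0,\dots,w_m)$ of $\mathcal W=[K]^{m+1}$. We regard $w$ as a directed edge from $\mathrm{tail}(w)=(w_0,\dots,w_{m-1})$ to $\mathrm{head}(w)=(w_1,\dots,w_m)$. An action sequence is then a walk, and the constant window $\bar a=(a,\dots,a)$ is a loop.

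A *linear class* is a subspace $V\subseteq\mathbb R^{\mathcal W}$ that contains the constant functions. The learner knows $V$ and the horizon $T\ge3$. Before the game, the adversary fixes losses $f_1,\dots,f_T\in V$ with values in $[0,1]$, and *backlogs* $\beta_0,\dots,\beta_T:[K]^m\to[0,1]$. The initial state is fixed arbitrarily.

In round $t$ the learner picks $x_t$, which determines the window $\mathbf w_t=(x_{t-m},\dots,x_t)$. It incurs $f_t(\mathbf w_t)$ and observes $y_t(\mathbf w_t)$, where
$$y_t(w)=f_t(w)+\beta_{t-1}(\mathrm{tail}(w))-\beta_t(\mathrm{head}(w)).$$
The backlog represents loss that has been incurred but not yet reported. We call this model *late reporting*. Ordinary bandit feedback is the case $\beta_t\equiv0$, which we call *immediate reporting*. Note that $|y_t|\le2$, and that over any interval of rounds the observed and incurred totals differ by at most one.

The regret is
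$$R_T=\mathbb E\sum_{t=1}^Tf_t(\mathbf w_t)-\min_{a\in[K]}\sum_{t=1}^Tf_t(\bar a).$$
The minimax regret is its infimum over learners of the supremum over adversaries.

Call $V$ *trivial* if $f(\bar a)=f(\bar b)$ for all $f\in V$ and all $a,b$. In that case any constant action has regret at most $m$. Otherwise the minimax regret is $\Omega(\sqrt T)$. Indeed, take $f\in V$ that separates two actions and let $f_t=\frac12\pm f/(2\|f\|_\infty)$ with independent fair signs. Every learner has expected loss $T/2$, and the better of the two actions has expected loss $T/2-\Omega(\sqrt T)$.

### 2.2 Free Windows and Confounders

For a function $\phi$ on states, let $\partial\phi(w)=\phi(\mathrm{head}(w))-\phi(\mathrm{tail}(w))$. Following [11], we call $\partial\phi$ a *shaping term*. It telescopes along walks and vanishes on loops. Let $\overline V$ be the span of $V$ and all shaping terms.

**Definition 1 (free windows).** For actions $a\ne b$, let
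$$U_{ab}=\{w:\ f(w)=0\text{ for every }f\in\overline V\text{ with }f\ge0\text{ and }f(\bar a)=f(\bar b)=0\}.$$
The *components* of $U_{ab}$ are its maximal subsets of edges connected through shared endpoints.

**Definition 2 (confounder).** A *confounder* for $a,b$ is a function $h\in\overline V$ that is constant on each component of $U_{ab}$ and has $h(\bar a)\neq h(\bar b)$. A pair that has a confounder is *confounded*.

Given a rational basis of $V$, membership in $U_{ab}$ is decided by a linear program, and the existence of a confounder by a linear system. The whole test takes time polynomial in $K^{m+1}$ and the bit length of the basis.

For a closed walk $\omega$, write $f(\omega)$ for the *average* of $f$ over its edges.

**Definition 3 (probe).** An $(n,A)$-*probe* for $a,b$, where $A\ge1$, is a finitely supported random triple $(\omega^+,\omega^-,\alpha)$. Here $\omega^\pm$ are closed walks of length $n$ with the same initial state, and $|\alpha|\le A$. For every $f\in\overline V$ we require
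$$\mathbb E\,\frac{f(\omega^+)+f(\omega^-)}2=\frac{f(\bar a)+f(\bar b)}2,\qquad \mathbb E\Big[\alpha\,\frac{f(\omega^+)-f(\omega^-)}2\Big]=f(\bar a)-f(\bar b).\tag{1}$$

For $a=b$, repeating the loop $\bar a$ with $\alpha=0$ gives a probe.

### 2.3 Background

We use two known facts.

**Lemma 1 (Tucker [12]).** For every subspace $N\subseteq\mathbb R^{\mathcal W}$ there are nonnegative vectors $g\in N$ and $\nu\in N^\perp$ such that every coordinate of $g+\nu$ is positive.

**Lemma 2 (Dekel et al. [6]).** Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$, and let $\Lambda=\lfloor\log_2T\rfloor+1$. From any $t\in[T]$, iterating $\rho$ reaches $0$ in at most $\Lambda$ steps. For each $s\in[T]$, at most $\Lambda$ indices $t\in[T]$ satisfy $\rho(t)<s\le t$.

## 3 Algorithm and Overview of Analysis

Algorithm 1 keeps a distribution over the actions. In each epoch it draws two actions independently and calls a routine that estimates the difference between their losses. The update uses the log-barrier divergence
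$$D(q,p)=\sum_i\Big(\frac{q(i)}{p(i)}-1-\ln\frac{q(i)}{p(i)}\Big).$$

> **Algorithm 1** (epoch length $\ell$, step size $\eta$)
>
> Let $p_1$ be uniform on $[K]$. For $j=1,\dots,\lfloor T/\ell\rfloor$:
> 1. Draw $a,b$ independently from $p_j$.
> 2. Run $\mathrm{Compare}(a,b)$ for $\ell$ rounds, and let $Z_j$ be its output.
> 3. Set $\hat g_j=Z_je_a/p_j(a)$.
> 4. Let $p_{j+1}$ minimize $\eta\langle p,\hat g_j\rangle+D(p,p_j)$ over distributions $p$.
>
> Play arbitrarily in any remaining rounds.

> **Algorithm 2: $\mathrm{Compare}(a,b)$** ($m$ preparation rounds, then $L$ main rounds)
>
> 1. Draw $(\omega^+,\omega^-,\alpha)$ from the probe for $a,b$, and an independent uniform offset $o\in\{0,\dots,n-1\}$.
> 2. Give main round $t$ the *position* $(t+o)\bmod n$. Split the main rounds into stretches $I_1,I_2,\dots$, starting a new stretch whenever the position is $0$. Set $S_0=0$.
> 3. For each stretch $I_k$:
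>    - Draw a sign $s_k\in\{\pm1\}$ with mean $\theta_k=-S_{k-1}/(8L)$.
>    - In each round, traverse the edge of $\omega^{s_k}$ at the current position. Let $Y_k$ be the total feedback in the stretch.
>    - Set $\hat d_k=s_kY_k/(1+s_k\theta_k)$ and $S_k=S_{k-1}+\hat d_k$.
> 4. Return $Z=\alpha S$, where $S$ is the final value of $S_k$.

The probe, the offset and $s_1$ are drawn before the preparation rounds. Those rounds spell out the tail of the first required edge. The later stretches fit together because both walks start and end at the same state.

**Theorem 1.** Let $V$ be a linear class.

1. Suppose no pair is confounded. Then there are $n,A$, depending only on $V$, such that every pair has an $(n,A)$-probe. Put $B=A+m+n+2$, and run Algorithms 1 and 2 with
$$L=\Big\lceil\sqrt{BT/(A^2K\ln T)}\Big\rceil,\qquad \ell=L+m,\qquad\eta=\frac1{16A^2L}.$$
Under either kind of reporting, $R_T=O\big(A\sqrt{BKT\log T}\big)$, with a universal implied constant.

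2. Suppose some pair is confounded. Then the minimax regret under late reporting is $\Omega(T^{2/3}/\log T)$ and $O(T^{2/3})$, with constants depending on $V$. The same holds under immediate reporting if $V$ contains a confounder, and in particular if $V=\overline V$.

Under immediate reporting, the theorem leaves unclassified the confounded classes whose confounders all lie outside $V$. Appendix A shows that the dichotomy is false for such classes.

The proof has four steps, which we state here and prove in Sections 4–6. The first identifies what Algorithm 1 needs from its routine. Let $F(a)$ be the total loss of the constant action $a$ in an epoch. Call a routine $(\eta,B)$-*self-financing* if, for every epoch, initial state and pair $a,b$, it satisfies $\eta|Z|\le\frac12$ and
$$\big|\mathbb EZ-(F(a)-F(b))\big|\le B,\qquad \mathbb E[\text{loss in the epoch}]\le\frac{F(a)+F(b)}2+B-\eta\,\mathbb EZ^2.\tag{2}$$

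**Lemma 3 (outer loop).** With an $(\eta,B)$-self-financing routine, Algorithm 1 satisfies
$$R_T\le \frac{K\ln T}{\eta}+\frac{3BT}{\ell}+\ell+1.$$

This bound has no variance term. The next two steps produce the routine: linear duality gives a probe, and the probe gives the refund in (2).

**Lemma 4 (existence of probes).** Every pair that is not confounded has a probe.

**Lemma 5 (cost of a comparison).** With $(n,A)$-probes, Algorithm 2 is $(\eta,B)$-self-financing for $\eta=1/(16A^2L)$ and $B=A+m+n+2$.

The last step shows that a confounder forces the learner to pay for information.

**Lemma 6 (lower bound).** If $h$ is a confounder for some pair, the minimax regret under late reporting is $\Omega(T^{2/3}/\log T)$. If $h\in V$, this also holds under immediate reporting.

**Proof of Theorem 1.** In the first case, Lemma 4 gives a probe for each pair. Repeating a closed walk does not change its averages, so the probes can be given a common length $n$. By Lemmas 3 and 5,
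$$R_T\le17A^2LK\ln T+\frac{3BT}L+m+1\le20A\sqrt{BKT\ln T}+17A^2K\ln T+m+1.$$
Since also $R_T\le T$, the inequality $\min\{T,x\}\le\sqrt{Tx}$ absorbs the last three terms.

In the second case, the lower bound is Lemma 6. For the upper bound, apply the mini-batching algorithm of [1] to the functions $y_t$. That algorithm has regret $O(T^{2/3})$ on any bounded losses with fixed $K$ and $m$. The regrets for $y_t$ and $f_t$ differ by at most two. ∎

## 4 Optimization Analysis

**Proof of Lemma 3.** For any distribution $q$ with positive entries, the optimality condition for $p_{j+1}$ gives
$$\eta\langle p_{j+1}-q,\hat g_j\rangle\le D(q,p_j)-D(q,p_{j+1})-D(p_{j+1},p_j).$$
Put $z=\eta Z_j\in[-\frac12,\frac12]$. The vector $\hat g_j$ is supported on one coordinate, and each summand of $D$ is nonnegative. Hence
$$\eta\langle p_j-p_{j+1},\hat g_j\rangle-D(p_{j+1},p_j)\le\sup_{r>0}\{z(1-r)-(r-1-\ln r)\}=z-\ln(1+z)\le z^2.$$
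Adding the two inequalities and summing over epochs gives
$$\sum_j\big(\langle p_j-q,\hat g_j\rangle-\eta Z_j^2\big)\le D(q,p_1)/\eta.\tag{3}$$

Now condition on the history before epoch $j$, and let $F_j$ be the vector of constant-action losses in that epoch. Since $a,b$ are independent with law $p_j$, the first part of (2) gives
$$\big|\mathbb E\hat g_j(i)-(F_j(i)-\langle p_j,F_j\rangle)\big|\le B\quad\text{for every }i.$$
Therefore $\langle p_j-q,F_j\rangle\le\mathbb E\langle p_j-q,\hat g_j\rangle+2B$. The second part of (2) then yields
$$\mathbb E[\text{loss in epoch }j]-\langle q,F_j\rangle\le3B+\mathbb E\big[\langle p_j-q,\hat g_j\rangle-\eta Z_j^2\big].$$

Sum over $j$ and apply (3) with $q=(1-1/T)e_{a^*}+p_1/T$, where $a^*$ is the best action. This $q$ loses at most one more than $a^*$ in total, and $D(q,p_1)=-\sum_i\ln(Kq(i))\le K\ln T$. The rounds after the last epoch cost at most $\ell$. ∎

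## 5 Comparison Cost Analysis

A *circulation* is a nonnegative weighting of the windows with equal inflow and outflow at every state. Equivalently, it is a nonnegative vector orthogonal to all shaping terms. Every circulation is a nonnegative combination of simple directed cycles.

We first show that all free windows can be played together at no extra cost.

**Lemma 7.** For every pair $a\neq b$ there is a circulation $\nu$ with total mass one and support exactly $U_{ab}$ such that
$$\langle\nu,f\rangle=\tfrac12\big(f(\bar a)+f(\bar b)\big)\quad\text{for all }f\in\overline V.$$
In particular, $U_{ab}$ is a union of directed cycles, and its components are strongly connected.

**Proof.** Apply Lemma 1 to $N=\{f\in\overline V:f(\bar a)=f(\bar b)=0\}$. The resulting $g$ vanishes on $U_{ab}$, so $\nu$ is positive there. Conversely, every nonnegative $f\in N$ is orthogonal to $\nu$ and so vanishes on its support. Thus the support of $\nu$ is $U_{ab}$.

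Since $\nu$ annihilates $N$, there are reals $\lambda_a,\lambda_b$ with $\langle\nu,f\rangle=\lambda_af(\bar a)+\lambda_bf(\bar b)$ on $\overline V$. Both loops $\bar a,\bar b$ belong to $U_{ab}$. Add mass to one of them so that the two coefficients become equal, and normalize the total mass to one. Taking $f\equiv1$ shows that both coefficients are now $\frac12$. Taking $f=\partial\phi$ shows that $\nu$ is a circulation. ∎

### 5.1 Proof of Lemma 4

Let $\mathcal P$ be the set of pairs $(c,c')$ of simple directed cycles that lie in a common component of $U_{ab}$. We claim that there are reals $\alpha_{cc'}$ such that
$$f(\bar a)-f(\bar b)=\sum_{(c,c')\in\mathcal P}\alpha_{cc'}\big(f(c)-f(c')\big)\quad\text{for all }f\in\overline V.\tag{4}$$

Suppose not. By linear algebra, some $h\in\overline V$ has $h(\bar a)\ne h(\bar b)$ and $h(c)=h(c')$ for all $(c,c')\in\mathcal P$. Let $h_C$ be the common average of $h$ over the cycles of a component $C$. Then $h-h_C$ sums to zero along every closed walk in $C$.

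Fix a root state in $C$, and let $\phi(v)$ be the sum of $h-h_C$ along a walk in $C$ from the root to $v$. Strong connectivity makes this well defined, and $h-h_C=\partial\phi$ on $C$. Different components share no states, so one function $\phi$ serves for all of them. Then $h-\partial\phi$ is a confounder. This contradiction proves (4).

For each $(c,c')\in\mathcal P$, choose a closed walk in their component that meets both cycles. Insert $|c'|$ turns around $c$ to obtain $\omega^+$. Insert instead $|c|$ turns around $c'$ to obtain $\omega^-$. The two walks have the same length and initial state, and $f(\omega^+)-f(\omega^-)$ is a fixed positive multiple of $f(c)-f(c')$. Let $\nu_{cc'}$ be the average of their two edge-frequency vectors. It is a circulation of mass one supported in $U_{ab}$.

Take $\nu$ from Lemma 7. It is positive on $U_{ab}$, so $\nu-\delta\sum_{\mathcal P}\nu_{cc'}$ is a circulation for some small $\delta>0$. Write this circulation as a combination of the edge-frequency vectors of simple cycles $c$, with weights $\pi_c\ge0$.

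The probe selects each constructed pair of walks with probability $\delta$, and the triple $(c,c,0)$ with probability $\pi_c$. These probabilities sum to one. The mean edge-frequency vector is $\nu$, which gives the first identity in (1). Rescaling the coefficients in (4) gives values of $\alpha$ that satisfy the second. Finally, repeat the walks until all have the same length. ∎

### 5.2 Proof of Lemma 5

If $|\theta_k|\le\frac12$, then $|\hat d_k|\le4|I_k|$. By induction, $|S_k|\le4L$ and $|\theta_k|\le\frac12$ throughout. The signs are therefore well defined, and
$$\eta|Z|\le\frac{4AL}{16A^2L}\le\frac14,\qquad\sum_k\hat d_k^{\,2}\le16nL.$$

Condition on the probe and the offset. The adversary's functions are fixed in advance, so $Y_k=\mu_k+s_kd_k$ for deterministic numbers $\mu_k,d_k$. These are half the sum and half the difference of the feedback totals of the two walks on $I_k$. Given the earlier stretches,
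$$\mathbb E\hat d_k=\sum_{s=\pm1}\frac{1+s\theta_k}2\cdot\frac{s(\mu_k+sd_k)}{1+s\theta_k}=d_k,\qquad \mathbb E[s_kd_k]=\theta_kd_k=\mathbb E[\theta_k\hat d_k].$$
Since $S_k^2-S_{k-1}^2=2S_{k-1}\hat d_k+\hat d_k^{\,2}$, we have
$$\sum_k\theta_k\hat d_k=\frac{\sum_k\hat d_k^{\,2}-S^2}{16L}\le n-\eta Z^2.$$
Removing the conditioning gives
$$\mathbb E\sum_kY_k\le\mathbb E\sum_k\mu_k+n-\eta\,\mathbb EZ^2,\qquad\mathbb EZ=\mathbb E\Big[\alpha\sum_kd_k\Big].\tag{5}$$

Let the main rounds be $t_0,\dots,t_1$. Put $G=\sum_{t=t_0}^{t_1}y_t$ and $G_0=\sum_{t=t_0}^{t_1}f_t\in V$. The position of each round is uniform, so
$$\mathbb E\sum_k\mu_k=\mathbb E\,\frac{G(\omega^+)+G(\omega^-)}2,\qquad\mathbb EZ=\mathbb E\Big[\alpha\,\frac{G(\omega^+)-G(\omega^-)}2\Big].$$
Moreover,
$$G(w)=G_0(w)-\partial\Big(\sum_{t=t_0}^{t_1-1}\beta_t\Big)(w)+\beta_{t_0-1}(\mathrm{tail}(w))-\beta_{t_1}(\mathrm{head}(w)).$$
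Hence $|G(\omega)-G_0(\omega)|\le1$ for every closed walk $\omega$. Applying (1) to $G_0$ gives
$$\mathbb E\sum_k\mu_k\le\frac{G_0(\bar a)+G_0(\bar b)}2+1,\qquad\big|\mathbb EZ-(G_0(\bar a)-G_0(\bar b))\big|\le A.$$

The loss in the epoch is at most $\sum_kY_k+m+1$. Also $0\le F(i)-G_0(\bar i)\le m$ for every action $i$. Together with (5), these bounds give (2). ∎

## 6 Lower Bound Analysis

The adversary penalizes every window that is not free, and hides a small multiple of the confounder under a random walk. The walk ensures that nearly all information comes from moving between components. Every such move passes through a penalized window.

**Proof of Lemma 6.** Let $h$ be a confounder for $a,b$. After scaling and adding a constant, $h(\bar a)=1$ and $h(\bar b)=-1$. Put $H=\|h\|_\infty$. Summing the functions that witness $w\notin U_{ab}$, suitably scaled, gives $g\in\overline V$ that is zero on $U_{ab}$ and at least one elsewhere.

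Write $g=g'+\partial\phi$ and $h=h'+\partial\psi$ with $g',h'\in V$, taking $\psi=0$ if $h\in V$. Fix $c_0>0$ with $c_0\|g'\|_\infty\le\frac18$. Below, constants depend only on these choices, and $T$ is large.

*The instance.* Let $\chi$ be a fair sign. Let $\xi_t\sim\mathcal N(0,\sigma^2)$ be independent, with $\sigma^2=1/(96\Lambda\ln T)$. Set $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$. For a small constant $c_1>0$, let $\varepsilon=c_1(\sigma^2/(\Lambda T))^{1/3}$ and define
$$f_t=\tfrac12+W_t+c_0g'+\chi\varepsilon h',\qquad\beta_t=\varepsilon(\|\psi\|_\infty-\chi\psi).$$
Then $f_t\in V$ and $y_t=\frac12+W_t+c_0g'+\chi\varepsilon h$. If $h\in V$, the backlogs vanish.

By Lemma 2, $W_t$ has variance at most $\Lambda\sigma^2$. So the event $\mathcal E=\{\max_t|W_t|\le\frac14\}$ has probability at least $1-2T^{-2}$. On $\mathcal E$ the instance is legal. We first analyze it without conditioning on $\mathcal E$, extending the learner arbitrarily to all real feedback. By averaging over its random seed, we may take the learner to be deterministic.

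*Regret.* Let $M$ be the number of rounds with $\mathbf w_t\notin U_{ab}$. Let $R$ be the realized regret against the better of $a,b$. The shaping terms telescope, so
$$R=\sum_t\big(c_0g'(\mathbf w_t)+\chi\varepsilon h'(\mathbf w_t)+\varepsilon\big)\ge c_0M+\varepsilon T+\varepsilon\sum_t\chi h(\mathbf w_t)-O(1).$$
Let $P_\pm$ be the laws of the feedback given $\chi=\pm1$, and let $\mathrm{TV}$ be their total variation distance. Since $\mathbb E[\chi h(\mathbf w_t)]\ge-H\,\mathrm{TV}$,
$$\mathbb ER\ge c_0\,\mathbb EM+\varepsilon T(1-H\,\mathrm{TV})-O(1).\tag{6}$$

*Information.* Write $h_t=h(\mathbf w_t)$ for $t\ge1$, and $h_0=0$. The feedback is equivalent to the sequence $X_t=W_t+\chi\varepsilon h_t$. Given $\chi$ and the past, $X_t$ is Gaussian with mean $X_{\rho(t)}+\chi\varepsilon(h_t-h_{\rho(t)})$ and variance $\sigma^2$. The chain rule gives
$$\mathrm{KL}(P_+\|P_-)=\frac{2\varepsilon^2}{\sigma^2}\,\mathbb E_+\sum_t(h_t-h_{\rho(t)})^2.$$

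Two consecutive free windows share a state, so they lie in the same component and have the same value of $h$. Hence at most $2M+1$ indices $s$ have $h_s\ne h_{s-1}$. A nonzero summand requires such an index in $(\rho(t),t]$. By Lemma 2 and $\mathbb E_+M\le2\,\mathbb EM$,
$$\mathrm{KL}(P_+\|P_-)\le\frac{8H^2\Lambda\varepsilon^2}{\sigma^2}(4\,\mathbb EM+1).$$

If $c_0\,\mathbb EM\ge H\varepsilon T$, then (6) gives $\mathbb ER\ge\varepsilon T-O(1)$. Otherwise the divergence is $O(\Lambda\varepsilon^3T/\sigma^2)=O(c_1^3)$. For small $c_1$, Pinsker's inequality then gives $\mathrm{TV}\le1/(2H)$. In both cases $\mathbb ER\ge\varepsilon T/2-O(1)$.

Finally, $|R|\le T$ always, so restricting to $\mathcal E$ changes the expectation by at most $2/T$. Some legal instance therefore has regret $\Omega(\varepsilon T)=\Omega(T^{2/3}/\log T)$. ∎

## 7 Examples

Call a loss *memoryless* if it depends only on the current action. If $V$ contains the memoryless losses, then $\overline V$ contains every function of a single coordinate of the window. This is because shifting such a function by one coordinate changes it by a shaping term.

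**Corollary 1 (order effects).** Suppose that for all $a,b$, every $f\in V$ has average $\frac12(f(\bar a)+f(\bar b))$ along the periodic sequence $a^mb^ma^mb^m\cdots$. Then regret $O(\sqrt{mKT\log T})$ is achievable, with a universal constant.

**Proof.** Starting from the state $b^m$, let $\omega^+$ play $a^{3m}b^m$ and let $\omega^-$ play $a^mb^{3m}$. Each walk consists of one period of the given sequence and $2m$ loops, at $\bar a$ and $\bar b$ respectively. With $\alpha=4$ this is a $(4m,4)$-probe. Apply Lemmas 3 and 5 as in the proof of Theorem 1. ∎

The corollary covers all losses of the form $\sum_ju_j(w_j)+\sum_{j<k}M_{jk}(w_j,w_k)$ with skew-symmetric matrices $M_{jk}$. Both $u_j$ and $M_{jk}$ may be unknown and may change in every round. For memory one, the condition is also necessary.

**Corollary 2 (memory one).** Let $m=1$, and let $V$ contain the memoryless losses. Under either kind of reporting, the minimax regret is $\widetilde\Theta(\sqrt T)$ if
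$$f(a,b)+f(b,a)=f(a,a)+f(b,b)\quad\text{for all }f\in V\text{ and all }a,b,$$
and is $\widetilde\Theta(T^{2/3})$ otherwise.

**Proof.** The first case follows from Corollary 1 and Section 2.1. Suppose the identity fails for $f,a,b$. By scaling $f$ and adding a memoryless loss and a shaping term, arrange that $f(a,a)=f(b,b)=0$ and $f(a,b)=f(b,a)=1$. Add a large multiple of the number of entries of the window outside $\{a,b\}$. The result lies in $\overline V$, vanishes at $\bar a,\bar b$, and is positive elsewhere. So $U_{ab}=\{\bar a,\bar b\}$, and $\mathbf 1\{w_1=a\}\in V$ is a confounder. ∎

**Corollary 3 (habits).** Let $V$ be spanned by the memoryless losses and the feature $\mathbf 1\{w_0=\dots=w_{m-1}\ne w_m\}$, which marks the end of a run of at least $m$ equal actions. For $m=2$, the minimax regret under late reporting is $\widetilde\Theta(T^{2/3})$. For $m=3$, it is $O(\sqrt{KT\log T})$.

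**Proof.** Let $m=2$. The set $U_{ab}$ excludes $aab$, $bba$ and all windows containing a third action. By Lemma 7 it is a union of cycles, so $U_{ab}\subseteq\{aaa,bbb,aba,bab\}$. The number of $a$'s among the last two actions is then a confounder.

Let $m=3$. Starting from the state $bab$, let $\omega^+$ play $aababab$ and let $\omega^-$ play $abbabab$. Neither walk contains a run of three. They play $a$ with frequencies $\frac47$ and $\frac37$. With $\alpha=14$ this is a $(7,14)$-probe. ∎

## Appendix A: A Third Rate under Immediate Reporting

Take $m=1$ and four actions $(i,z)\in\{\pm1\}^2$. We call $i$ the *group* and $z$ the *flag*. Let $V_*$ be the four-dimensional class of functions
$$f\big((i',z'),(i,z)\big)=c+\gamma\,\mathbf 1\{i\ne i'\}+u(i)\,(1+z-z').$$
If $f$ takes values in $[0,1]$, then $|\gamma|\le1$ and $|u(i)|\le\frac14$. A constant action in group $i$ has loss $c+u(i)$.

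For two actions in different groups, no free window changes group. Subtracting $\partial(z\mathbf 1\{i=1\})$ from $\mathbf 1\{i=1\}(1+z-z')$ therefore gives a confounder. So the minimax regret under late reporting is $\widetilde\Theta(T^{2/3})$.

**Theorem 2.** Under immediate reporting, the minimax regret of $V_*$ is $O(T^{3/5}\log^{2/5}T)$ and $\Omega(T^{3/5}/\log^{2/5}T)$.

The flag lets the learner bet on changes in $u_t$. This limits how quickly the adversary can afford to vary its masking noise.

### A.1 Upper Bound

Let $n\ge20$ be even. We construct a $\big(1/(384n^3),O(1)\big)$-self-financing routine for epochs of length $L=n^2$. Lemma 3, applied to the two groups, then gives regret $O(n^3\log T+T/n^2)$. Taking $n$ of order $(T/\log T)^{1/5}$ proves the bound.

If the two sampled groups agree, play a constant action in that group and return zero. From now on let them be $a\neq b$.

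**Estimates.** In round $t$, after fixing the group $i_t$, we draw the flag $z_t$ with a mean $\theta_t\in[-\frac12,\frac12]$ specified below. As in Section 5.2, the estimate
$$\hat u_t=\frac{z_tf_t(\mathbf w_t)}{1+z_t\theta_t}$$
has conditional mean $u_t(i_t)$, and $|\hat u_t|\le2$.

**Groups.** Number the rounds $0,\dots,L-1$, and draw $\tau$ uniformly among them. Going cyclically from $\tau$, split the epoch into arcs $J_1,J_2,J_3,J_4$ of lengths $n$, $n$, $(L-3n)/2$ and $(L-n)/2$. Play group $b$ on $J_1\cup J_3$ and group $a$ on $J_4$.

Let $X$ be the average of $\hat u_t$ over the last $n$ rounds of the arc $J_4$, minus its average over $J_1$. Return $Z=LX$. Then $|X|\le4$ and $\mathbb EZ=F(a)-F(b)$.

Call an index $s$ *regular* if $n\le s\le L-2n$, and let $\mathbf 1_{\rm reg}$ indicate that $\tau$ is regular. For regular $\tau$, the value $X$ is known before $J_2$ begins. In that case play $a$ throughout $J_2$ with probability $\frac12-X/192$, and otherwise play $b$. For other $\tau$, use a fair coin.

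Put $x=\mathbb E[X\mid\tau]$, and let $\Delta$ be the average of $u_t(a)-u_t(b)$ over $J_2$. If the coin were always fair, each round would use each group with probability $\frac12$. Therefore
$$\mathbb E\sum_t\big(c_t+u_t(i_t)\big)=\frac{F(a)+F(b)}2-\frac n{192}\,\mathbb E[\mathbf 1_{\rm reg}\,x\Delta].\tag{7}$$
Changes of group cost $O(1)$ in total.

**Flags.** Cutting the arcs at the epoch boundary gives at most five intervals, determined by $\tau$. Fix one of them. Let $v_t=u_t(i_t)$ inside it and $v_t=0$ outside. The flags contribute
$$\sum_tv_t(z_t-z_{t-1})=\sum_tz_t(v_t-v_{t+1})+O(1),$$
where both sums run over the interval. On intervals from $J_1$ and $J_2$, take $\theta_t=0$. Their expected contribution is $O(1)$.

On the other intervals, $v$ is deterministic given $\tau$. Use the filter
$$k=\tfrac1n\big(\mathbf 1_{[0,n)}-\mathbf 1_{[2n,3n)}\big)\ \text{ on }J_4,\qquad k=\tfrac1n\big(\mathbf 1_{[n,2n)}-\mathbf 1_{[2n,3n)}\big)\ \text{ on }J_3.$$
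Define $\kappa_j=\sum_lk_lk_{l+j}$ and $\lambda_j=2\sum_{l>j}\kappa_l$. Then $\kappa$ is symmetric, $\kappa_0=2/n$, $\sum_j\kappa_j=0$ and $\sum_j|\kappa_j|\le4$. Since $\kappa_j=0$ for $|j|\ge3n$, we also have $\sum_{j\ge1}|\lambda_j|\le12n$. Set
$$\theta_t=\frac1{48n}\sum_{j\ge1}\lambda_j\hat u_{t-j},$$
omitting estimates from outside the interval. This gives $|\theta_t|\le\frac12$.

Let $C_j=\sum_tv_tv_{t-j}$ and
$$Q=\sum_{s\in\mathbb Z}\Big(\sum_jk_jv_{s+j}\Big)^2=\sum_{j\in\mathbb Z}\kappa_jC_j.$$
Conditionally on $\tau$,
$$48n\;\mathbb E\sum_tz_t(v_t-v_{t+1})=\sum_{j\ge1}\lambda_j(C_j-C_{j+1})=2\sum_{l\ge1}\kappa_l(C_1-C_l)=\kappa_0(C_0-C_1)-Q.$$
Since $C_0-C_1\le L/8$, the interval contributes at most $O(1)-Q/(48n)$.

For regular $s$, let $d_s$ be the average of $u_t(a)$ on $[s-n,s)$ minus its average on $[s+n,s+2n)$. Let $d'_s$ be the average of $u_t(b)$ on $[s,s+n)$ minus its average on $[s+n,s+2n)$.

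If $[s-n,s+2n)\subseteq J_4$, then $d_s^2$ is a summand of the corresponding $Q$. If $[s-n,s+2n)\subseteq J_3$, the same holds for $(d'_s)^2$. Each event has probability at least $\frac12-\frac9{2n}\ge\frac14$. So the expected contribution of all flags is at most
$$O(1)-\frac1{192n}\sum_{s\text{ regular}}\big(d_s^2+(d'_s)^2\big)=O(1)-\frac n{192}\,\mathbb E\big[\mathbf 1_{\rm reg}\big(d_\tau^2+(d'_\tau)^2\big)\big].\tag{8}$$

**Combining the bounds.** For regular $\tau$ we have $x-\Delta=d_\tau-d'_\tau$, and hence $x\Delta\ge x^2/2-d_\tau^2-(d'_\tau)^2$. By (7) and (8), the expected loss in the epoch is at most
$$\frac{F(a)+F(b)}2+O(1)-\frac n{384}\,\mathbb E[\mathbf 1_{\rm reg}\,x^2].$$

The estimation errors are martingale differences, so $\mathrm{Var}(X\mid\tau)\le8/n$. Also $|x|\le\frac12$, and $\tau$ is irregular with probability at most $3/n$. Thus $\mathbb E[\mathbf 1_{\rm reg}x^2]\ge\mathbb EX^2-9/n$. Since $Z=n^2X$, this proves (2) with $\eta=1/(384n^3)$ and $B=O(1)$. The condition $\eta|Z|\le\frac12$ follows from $|X|\le4$. ∎

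### A.2 Lower Bound

Let $\sigma^2=c_2/\ln T$, $\varepsilon=c_3(\sigma^2/T)^{2/5}$ and $n=\lceil2/\sqrt\varepsilon\rceil$, for small constants $c_2,c_3>0$ and large $T$. Take a fair sign $\chi$ and independent $\xi_t\sim\mathcal N(0,\sigma^2)$. Define
$$\mu_1=0,\qquad\mu_{t+1}=(1-n^{-2})\mu_t+\xi_t/n,\qquad W_t=\mu_t+\xi_t.$$
Use the parameters $c_t=\frac12$, $\gamma_t=\frac14$ and $u_t(i)=W_t+\chi\varepsilon i$.

We have $\mathrm{Var}(\mu_t)\le\sigma^2$ and $\varepsilon\le\frac1{24}$. For small $c_2$, with probability at least $1-T^{-2}$ all $|W_t|$ are at most $\frac1{24}$, and the instance is then legal. As in Section 6, we first analyze a deterministic learner on the unconditioned instance.

**Regret.** Let $M$ be the number of changes of group. The regret against group $-\chi$ is
$$R=\frac M4+\varepsilon T+\varepsilon\sum_t\chi i_t+\sum_tW_t(z_t-z_{t-1})+\chi\varepsilon\sum_ti_t(z_t-z_{t-1}).$$
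The last term telescopes between changes of group, so it is at least $-2\varepsilon(M+1)$.

The flag $z_t$ is independent of $\xi_t$ and $\xi_{t+1}$. Hence $\mathbb E[z_t(W_t-W_{t+1})]=n^{-2}\,\mathbb E[z_t\mu_t]\ge-n^{-2}$. Summing by parts and using $n^{-2}\le\varepsilon/4$ gives
$$\mathbb ER\ge\frac{\mathbb EM}6+\varepsilon T\Big(\frac34-\mathrm{TV}\Big)-2,\tag{9}$$
where $\mathrm{TV}$ is the distance between the feedback laws $P_\pm$ under $\chi=\pm1$.

**Information.** Since $1+z_t-z_{t-1}\neq0$, the feedback is equivalent to $X_t=W_t+\chi\varepsilon i_t$. Given $\chi$, the past feedback determines $\mu_t$ through the recursion $\mu_{t+1}=(1-n^{-2})\mu_t+(W_t-\mu_t)/n$. So $X_t$ is conditionally Gaussian with variance $\sigma^2$. By linearity, its conditional means under the two signs differ by $2\varepsilon r_t$, where
$$r_t=i_t-q_t,\qquad q_1=0,\qquad q_{t+1}=(1-n^{-1}-n^{-2})q_t+i_t/n.$$
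Here $|q_t|\le1$ and $|r_t|\le2$. Moreover,
$$r_{t+1}=(1-1/n)\,r_t+(i_{t+1}-i_t)+q_t/n^2,$$
which gives $\sum_t|r_t|\le n(1+2M+T/n^2)$. Consequently,
$$\mathrm{KL}(P_+\|P_-)=\frac{2\varepsilon^2}{\sigma^2}\,\mathbb E_+\sum_tr_t^2\le\frac{4n\varepsilon^2}{\sigma^2}\Big(1+4\,\mathbb EM+\frac{\varepsilon T}4\Big).$$

If $\mathbb EM\ge3\varepsilon T$, then (9) gives $\mathbb ER\ge\varepsilon T/4-2$. Otherwise the divergence is $O(\varepsilon^{5/2}T/\sigma^2)=O(c_3^{5/2})$. For small $c_3$ this gives $\mathrm{TV}\le\frac12$, and (9) yields the same bound.

Finally, $\mathbb ER^2=O(T^2)$. By the Cauchy–Schwarz inequality, discarding the illegal instances changes the expectation by $O(1)$. Some legal instance therefore has regret $\Omega(\varepsilon T)=\Omega(T^{3/5}/\log^{2/5}T)$. ∎
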